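\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Log-Log Criterion for the Convergence of the Triangle Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given intersecting compact convex sets $K,K'$, Kalantari's {\it Triangle Algorithm} generates points $p_k\in K$, $p_k'\in K'$ whose distance tends to zero. We ask whether the points themselves converge. The answer depends on the rotundity of $K$, the set that is searched first for a pivot. Let $\omega_K(t)$ be the largest diameter of a cap of $K$ of depth $t$. We prove that if
$$\int_0^{1/e}\frac{\omega_K(t)}{t\ln(1/t)}\,dt<\infty,$$
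then the points converge, for every $K'$ and every choice of pivots. We also prove that this condition on $\omega_K$ is sharp, already in the plane. Thus caps of diameter $(\ln\ln(1/t))^{-a}$ guarantee convergence exactly when $a>1$. When the pivots maximize the linear objective, we determine all the intersections $K\cap K'$ that guarantee convergence. On the two halves of a square cut along a diagonal, these pivots fail from every interior starting pair. Finally, we show that a change in the order of the pivot searches gives convergence for all intersecting sets, with the same complexity. A second version converges to a closest pair of any two compact convex sets, and approximates their squared distance to within $\epsilon$ using $O(1/\epsilon)$ linear optimizations.
\end{abstract}

{\bf Keywords:} Convex Sets, Triangle Algorithm, Distance Duality, Convergence of Iterates, Modulus of Convexity, Alternating Projections

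\section{Introduction}

Writing about the Frank-Wolfe method, Bolte, Combettes and Pauwels \cite{BCP} observe that ``{\it almost nothing is known about the convergence behavior of the sequence of iterates}.'' Projection methods are much better understood. Alternating projections onto two intersecting compact convex sets converge to a common point \cite{CG}, so a longer computation refines the answer of a shorter one. A method that only optimizes linear functions over the sets need not have this property.

In this article we study the question for the {\it Triangle Algorithm}. Kalantari introduced it in \cite{kal15} for testing membership in a convex hull, and extended it in \cite{kal19} to two compact convex subsets $K,K'$ of $\mathbb{R}^m$. The algorithm keeps a pair $(p,p')\in K\times K'$. If the orthogonal bisector of $pp'$ meets $K$, then $p$ moves toward a point of $K$ on or beyond the bisector, called a {\it pivot}. Otherwise $p'$ does the same in $K'$. When the sets intersect, $d(p,p')=O(1/\sqrt k)$ after $k$ moves, whichever pivots are used. In the membership problem $p'$ is fixed, so $p$ converges. With two sets, the pair is free to drift along $K\cap K'$. To our knowledge, it has not been asked whether this drift comes to an end.

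The closest earlier work is of two kinds. On the negative side, \cite{BCP} constructs smooth convex objectives on which the Frank-Wolfe iterates diverge. The one-set Triangle Algorithm is an inexact Frank-Wolfe method \cite{FGS}, but those constructions do not apply here: they build the oscillation into the objective, and our objective is always the Euclidean distance. Divergence is also known for alternating projections onto nonconvex sets \cite{BN} and for fictitious play \cite{Moon}.

On the positive side, D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} prove the convergence of alternating inexact projections, each computed by Frank-Wolfe steps. Their convergence theorems do not bound the total number of linear optimizations. Such bounds are known for Gilbert's algorithm \cite{Gilbert,GJ} and for the alternating linear minimization of Braun, Pokutta and Weismantel \cite{BPW}, but they concern the distance between the two points. For polytopes, \cite{BPW} also recovers an exact common point by linear programming.

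The article is organized as follows. In Section 2, we prove two inequalities for a single move. In Section 3, we prove the convergence theorem, and in Section 4, its sharpness. In Section 5, we consider pivots that maximize the linear objective. In Sections 6 and 7, we give convergent algorithms for the intersection and distance problems and analyze their complexity. In Section 8, we list some open questions.

\subsection{Outline}

As in \cite{kal19}, let $\delta_*=d(K,K')$ and let $\rho_*$ be the larger of the two diameters, assumed positive. For a pair $(p,p')\in K\times K'$ we call $\delta=d(p,p')$ the {\it gap}, and set
\begin{equation}\label{GG}
G=\max_{v\in K}\,(p'-p)^T(v-p),\qquad G'=\max_{v'\in K'}\,(p-p')^T(v'-p').
\end{equation}

\begin{definition}[\cite{kal19}]
A point $v\in K$ is a {\it pivot} for $p$ if $d(p,v)\geq d(p',v)$, or equivalently
\begin{equation}\label{pivot}
(p'-p)^T(v-p)\geq \delta^2/2.
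\end{equation}
If there is none, $p$ is a {\it witness}. To {\it move $p$ toward $v$} is to replace $p$ by the point of the segment $pv$ nearest to $p'$. The same terms apply to $p'$ and $K'$. If both points are witnesses, $(p,p')$ is a {\it witness pair}.
\end{definition}

A common point of $K$ and $K'$ is a pivot for $p$ or for $p'$. Hence intersecting sets have no witness pair.

\begin{definition}
Suppose $K\cap K'\neq\emptyset$. A {\it run} is a sequence $(p_k,p_k')$, with gaps $\delta_k$, generated by Triangle Algorithm I of \cite{kal19} with zero tolerance. That is, if $p$ has a pivot it moves toward one, and otherwise $p'$ moves toward one of its pivots. The run is {\it greedy} if each pivot used is an extreme point attaining the corresponding maximum in (\ref{GG}). It {\it converges} if it reaches $p=p'$, or if $p_k$ and $p_k'$ have a common limit.
\end{definition}

Both kinds of run appear in \cite{kal19}, which suggests the maximizer as a pivot but stresses that any pivot will do.

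\begin{definition}
For a unit vector $n$, the {\it depth} of $x\in K$ is $D_n(x)=\max_{y\in K}n^Ty-n^Tx$. The set $\{x\in K: D_n(x)\leq t\}$ is a {\it cap of depth $t$}. We write $\omega_K(t)$ for the supremum of the diameters of these caps over all $n$. For a nondecreasing function $\omega$, let
$$I(\omega)=\int_0^{1/e}\frac{\omega(t)}{t\ln(1/t)}\,dt.$$
\end{definition}

We prove the following results, summarized in Table \ref{tab}.

\textbf{(i)} If $I(\omega_K)<\infty$, every run converges. If $I(\omega)=\infty$ and $\omega$ obeys a mild lower bound, there is a divergent run on a planar pair with $\omega_K\leq\omega$ near zero (Theorems \ref{main} and \ref{sharp}).

\textbf{(ii)} On the two halves of a square, every greedy run from an interior pair diverges. The intersection alone guarantees convergence of greedy runs exactly when it is a point or has nonempty interior (Theorem \ref{square} and Corollary \ref{safe}).

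\textbf{(iii)} If each point keeps moving until it becomes a witness, then for intersecting sets the points converge, whatever the pivots (Theorem \ref{altI}).

\textbf{(iv)} A version of this rule converges to a closest pair, with a complexity of the same order as in \cite{GJ,BPW} (Theorem \ref{altII}).

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Pivots & Converges if & Divergent example\\
\hline
Triangle Algorithm I & arbitrary & $I(\omega_K)<\infty$ & $\omega_K(t)\leq 1/\ln\ln(1/t)$\\
Triangle Algorithm I & greedy & relative interiors meet & two halves of a square\\
Alternating version I & arbitrary & $K\cap K'\neq\emptyset$ & none\\
Alternating version II & maximizers & always & none\\
\hline
\end{tabular}
\caption{Convergence of the points produced by the algorithms.}\label{tab}
\end{table}

\section{Two Inequalities for a Single Move}

A subscript $+$ denotes the value of a quantity after a move. The first lemma is a form of the estimates in \cite{kal19}. It holds equally for moves of $p'$.

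\begin{lemma}\label{move}
Let $v\in K$ satisfy $g=(p'-p)^T(v-p)>0$. Moving $p$ toward $v$ gives $p_+=p+\gamma(v-p)$, with step-size $\gamma=\min\{1,g/d^2(p,v)\}$, and
\begin{equation}\label{dec}
\delta^2-\delta_+^2\geq\gamma g\geq\min\{g,\,g^2/\rho_*^2\},\qquad d(p,p_+)\leq\delta.
\end{equation}
If $v$ is a pivot, then $\gamma\leq2(1-\delta_+^2/\delta^2)$. After $k$ moves toward pivots, made by the two points in any order, $\delta_k^2\leq8\rho_*^2/k$.
\end{lemma}

\begin{proof}
We have $\delta^2-\delta_+^2=2\gamma g-\gamma^2d^2(p,v)$ and $d^2(p,p_+)=\gamma^2d^2(p,v)\leq\gamma g$. This gives (\ref{dec}). For a pivot, $g\geq\delta^2/2$, which gives the bound on $\gamma$. Also $g\leq\delta\rho_*$, so $\delta\leq2\rho_*$, and (\ref{dec}) yields $\delta^2-\delta_+^2\geq\delta^4/(8\rho_*^2)$. Thus each such move increases $1/\delta^2$ by at least $1/(8\rho_*^2)$.
\end{proof}

In particular, the cluster points of a run lie in $K\cap K'$. The next lemma says that $p$ cannot approach any supporting hyperplane of $K$ unless the gap shrinks by a comparable power. The underlying observation, that small step-sizes remove the weight of an old iterate only slowly, is familiar from the lower bound of Canon and Cullum \cite{CC}.

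\begin{lemma}\label{depth}
For every unit vector $n$, the quantity $(D_n(p_k)+\delta_k)/\delta_k^6$ is nondecreasing along a run, as long as $\delta_k>0$.
\end{lemma}

\begin{proof}
A move of $p'$ decreases $\delta$ and leaves $p$ fixed, so it increases the quantity. For a move of $p$, let $D=D_n(p)$ and $x=\delta_+/\delta\in(0,1)$. We must show $D_++\delta_+\geq x^6(D+\delta)$.

Case (i): $x^2\geq3/4$. Depth is affine and nonnegative on $K$, so Lemma \ref{move} gives
$$D_+\geq(1-\gamma)D\geq(2x^2-1)D\geq x^6D.$$
The last inequality holds because $2x^2-1-x^6=(1-x^2)(x^4+x^2-1)\geq0$. Now add $\delta_+\geq x^6\delta$.

Case (ii): $x^2<3/4$. Then $x^5<1/2$. The move has length at most $\delta$, so $D_+\geq\max\{D-\delta,0\}$. Hence
$$D_++\delta_+\geq x\max\{D,\delta\}\geq\frac x2(D+\delta)\geq x^6(D+\delta).$$
This completes both cases.
\end{proof}

\section{A Convergence Theorem for Arbitrary Pivots}

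The point $p'$ moves only when $p$ is a witness, and a witness lies close to a supporting hyperplane of $K$. Lemma \ref{depth}, read backward in time, then confines many earlier iterates to a small cap.

\begin{thm}\label{main} {\rm (Log-Log Criterion)}
Let $K\subset\mathbb{R}^m$ be compact and convex, with $I(\omega_K)<\infty$. Then for every compact convex $K'$ meeting $K$, every run converges.
\end{thm}

\begin{proof}
We may assume the run is infinite. Let $W$ be the set of indices $k$ for which $p_k$ is a witness. If $W$ is finite, $p_k'$ is eventually constant, and the result follows from $\delta_k\to0$. So assume $W$ is infinite.

Let $k\in W$ and $n=(p_k'-p_k)/\delta_k$. Since no point of $K$ satisfies (\ref{pivot}), we have $D_n(p_k)<\delta_k/2$. By Lemma \ref{depth}, for $j\leq k$ both $p_j$ and $p_k$ have depth at most $2\delta_j^6/\delta_k^5$. Therefore
\begin{equation}\label{key}
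d(p_j,p_k)\leq\omega_K\big(2\delta_j^6/\delta_k^5\big),\qquad j\leq k,\quad k\in W.
\end{equation}
Let $t_i=\exp(-1.1^i)$ and $W_i=\{k\in W: t_{i+1}<\delta_k\leq t_i\}$. These are successive finite blocks of $W$, possibly empty, and they cover all but finitely many of its elements. Since $t_i^6/t_{i+1}^5=\sqrt{t_i}$, by (\ref{key}) the points $p_k$, $k\in W_i$, are within $\omega_K(2\sqrt{t_i})$ of each other.

If $j<k$ are consecutive elements of $W$, then $p_{j+1}=p_j$ and $p_k'=p_{j+1}'$. Thus $d(p_j,p_k)\leq\delta_{j+1}+\delta_k\leq2\delta_j$, which bounds the passage from one nonempty block to the next. It follows that $\{p_k: k\in W,\ \delta_k\leq t_l\}$ has diameter at most
\begin{equation}\label{tail}
\sum_{i\geq l}\big(\omega_K(2\sqrt{t_i})+2t_i\big).
\end{equation}
The substitution $y=\ln\ln(1/t)$ gives
\begin{equation}\label{subst}
I(\omega)=\int_0^\infty\omega\big(\exp(-e^y)\big)\,dy.
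\end{equation}
The integrand is nonincreasing, and $t=2\sqrt{t_i}$ corresponds to $y=i\ln1.1+O(1)$. By the integral test, (\ref{tail}) tends to zero as $l\to\infty$. Hence $p_k$ and $p_k'$ converge along $W$. Every value taken by $p'$ is taken at an index in $W$, so the whole run converges.
\end{proof}

\begin{remark}
The theorem covers ellipsoids and $\ell_q$ balls, $1<q<\infty$, whose caps shrink like a power of $t$. It also covers far flatter sets. The function $\mu(s)=\sup\{t\geq0:\omega_K(t)\leq s\}$ is a modulus of convexity of a strictly convex body $K$. By (\ref{subst}) and Fubini's theorem, the hypothesis says that $\ln\ln(1/\mu(s))$ is integrable near $s=0$. This explains the name of the criterion.
\end{remark}

\section{Sharpness of the Convergence Theorem}

We now show that the integral in Theorem \ref{main} is the right one. We assume below that $\omega(t)\geq(\ln(1/t))^{-1/2}$. This is a mild restriction, since that function lies far on the convergent side of the criterion.

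\begin{thm}\label{sharp}
Let $\omega$ be nondecreasing on $(0,1/e]$, with $\omega(t)\geq(\ln(1/t))^{-1/2}$ and $I(\omega)=\infty$. There exist a compact convex $K\subset\mathbb{R}^2$ with $\omega_K(t)\leq\omega(t)$ for all small $t$, a disc $K'$ containing $K$ in its interior, and a divergent run all of whose pivots are extreme points.
\end{thm}

At each scale the boundary of $K$ will resemble a polygon. The pair can travel along one side of this polygon at the cost of cubing the gap, which adds only a constant to $\ln\ln(1/\delta)$.

\begin{proof}
We divide the proof into four parts.

{\bf Part I. The sets.} For $i\geq2$ let $\tau_i=\exp(-3^i)$, so that $\tau_{i+1}=\tau_i^3$. Let $s_i$ be the largest of the numbers $1/4,1/8,1/16,\dots$ satisfying $10s_i\leq\omega(\tau_{i+2})$. The $s_i$ are nonincreasing. By (\ref{subst}) and the lower bound on $\omega$,
\begin{equation}\label{si}
\sum_i s_i=\infty,\qquad s_i\geq 2^{-i}/80\geq\tau_i.
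\end{equation}
Let $f_i$ be the piecewise linear interpolant of $x(1-x)$ on $[0,1]$ with nodes at the multiples of $s_i$. It is concave and $1$-Lipschitz, and $0\leq x(1-x)-f_i(x)\leq s_i^2/4$. Set
$$F=\sum_{i\geq2}\tau_if_i,\qquad K=\{(x,y): 0\leq x\leq1,\ |y|\leq F(x)\}.$$
The function $F$ is concave, vanishes at $0$ and $1$, and has slopes of absolute value less than $10^{-3}$. Let $K'$ be the disc of radius $10$ centered at the origin.

To bound $\omega_K$, take two points of $K$ at distance at least $10s_i$, with midpoint $(x,y)$. If their abscissas differ by at least $4s_i$, the concavity of the $f_j$ gives
$$F(x)-|y|\geq\tau_i(4s_i^2-s_i^2/4)\geq3\tau_is_i^2.$$
Otherwise their ordinates differ by more than $6s_i$ and have absolute values at most $F(x)+2s_i$. Then $F(x)-|y|\geq s_i\geq3\tau_is_i^2$. In both cases $K$ contains the disc of radius $2\tau_is_i^2>\tau_{i+1}$ about the midpoint. Hence the two points do not lie in a common cap of depth $\tau_{i+1}$. For $\tau_{i+2}\leq t\leq\tau_{i+1}$ we obtain
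$$\omega_K(t)\leq10s_i\leq\omega(\tau_{i+2})\leq\omega(t).$$

{\bf Part II. The route.} Let $x_2=0$ and $x_{i+1}=x_i\pm s_i$, going right until $1$ is reached, then left until $0$ is reached, and so on. Each $x_i$ is a multiple of $s_i$, and by (\ref{si}) both ends are visited infinitely often. The points $P_i=(x_i,F(x_i))$ are extreme points of $K$, since $f_i$ has a corner at each interior node. Let $n_i$ be the upward unit normal of the chord $P_iP_{i+1}$.

Between $x_i$ and $x_{i+1}$, the functions $f_j$ with $j\leq i$ are affine, and the others exceed their chords by at most $s_i^2/4\leq1/64$. Outside this interval the graph of $F$ lies on or below the line $P_iP_{i+1}$. Since $\sum_{j>i}\tau_j\leq2\tau_{i+1}$,
\begin{equation}\label{flat}
n_i^T(v-p)\leq\tau_{i+1}/32\qquad\text{for all $v\in K$ and all $p$ on $P_iP_{i+1}$.}
\end{equation}
Call a pair {\it upright} if $p$ lies on $P_iP_{i+1}$ and $p'=p+\delta n_i$. If such a pair has $\delta\geq\tau_{i+1}$, then $p$ is a witness by (\ref{flat}), so $p'$ moves next.

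We claim that from the pair
\begin{equation}\label{ind}
p=P_i,\qquad p'=P_i+\delta n_i,\qquad \tau_i\leq\delta\leq2^{-i}/80,
\end{equation}
finitely many moves lead to a pair satisfying (\ref{ind}) with $i+1$ in place of $i$. Starting with $i=2$ and $\delta=\tau_2$, we then get a run in which $p$ equals each of $(0,0)$ and $(1,0)$ infinitely often.

{\bf Part III. Traveling along a chord.} For an upright pair choose orthonormal coordinates in which $p=(0,0)$, $p'=(0,\delta)$ and $P_{i+1}=(a,0)$. Suppose $a\geq\delta/2$, and choose $r\in[a,2a]$. The point $(r,0)\in K'$ is a pivot for $p'$. Moving toward it gives
$$p_+'=(\gamma r,(1-\gamma)\delta),\qquad\gamma=\frac{\delta^2}{r^2+\delta^2}<1,\qquad d^2(p,p_+')=\gamma r^2.$$
The point where the ray from $p'$ through $(r,0)$ leaves $K'$ is an extreme pivot giving the same move, and we use that one. Next, $P_{i+1}$ is a pivot for $p$, because $a\gamma r\geq\gamma r^2/2$. As $\gamma r\leq\delta/2\leq a$, moving toward it takes $p$ to $(\gamma r,0)$. The pair is upright again, and this {\it double move} has the effect
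\begin{equation}\label{double}
(a,\delta)\longmapsto(a-\gamma r,\ (1-\gamma)\delta).
\end{equation}

For $r=a$, the map (\ref{double}) preserves $a/\delta$. For $r=2a$, it multiplies $a$ by $1-2\gamma$ and $\delta$ by $1-\gamma$. In that case $a/\delta^2$ does not increase, while $a/\delta$ is multiplied by at most $1-\gamma$, where $\gamma=1/(1+4a^2/\delta^2)$. So under repetition $a/\delta$ decreases at least geometrically.

In (\ref{ind}) we have $\delta\leq s_i\leq a\leq1$. We use $r=2a$ as long as the resulting ratio $a/\delta$ exceeds $1/2$, which happens finitely many times. By continuity, one further double move with a suitable $r\in[a,2a]$ makes $a/\delta=1/2$. A last double move, with $r=2a=\delta$, takes $p$ to $P_{i+1}$ and halves the gap.

Before the last two double moves we have $\delta/2<a\leq\delta^2/\tau_i^2$, so $\delta>\tau_i^2/2$. The first of them has $r>\delta/2$ and hence $1-\gamma>1/5$. The final gap therefore exceeds $\tau_i^2/20\geq2\tau_{i+1}$. All earlier gaps are larger, so by Part II every move of $p'$ was permitted.

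{\bf Part IV. Turning a corner.} Now $p=P_{i+1}$, and it remains to rotate $p'-p$ from the direction $n_i$ to $n_{i+1}$. Suppose $p'=p+\delta n$, and let $w$ be a unit vector at an angle $\varphi\in[\delta/8,\pi/4]$ from $n$. The ray from $p'$ through $p+(\delta\cos\varphi)w$ is orthogonal to $w$. It crosses the bisector of $pp'$ at distance $\delta/(2\sin\varphi)\leq8$ from $p'$. Since $\Vert p'\Vert\leq2$, the point where the ray leaves $K'$ is a pivot. Moving toward it takes $p'$ to $p+(\delta\cos\varphi)w$.

The angle between $n_i$ and $n_{i+1}$ is less than $0.002$. If it is at least $\delta/8$, one such move suffices. Otherwise, first rotate by $\delta/8$ away from $n_{i+1}$, to a direction $w$. By (\ref{flat}), and because $K$ has diameter at most $2$,
$$w^T(v-p)\leq\frac{\tau_{i+1}}{32}+\frac\delta4<\frac\delta2\cos\frac\delta8\qquad\text{for all }v\in K.$$
Thus $p$ is still a witness, and a second rotation, by an angle in $[\delta/8,\delta/4]$, reaches $n_{i+1}$. The rotations multiply the gap by more than $1/2$. The gap is now at least $\tau_{i+1}$ and at most half its value in (\ref{ind}). This proves the claim.
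\end{proof}

\begin{cor}
For $a>0$, the condition $\omega_K(t)=O((\ln\ln(1/t))^{-a})$ guarantees the convergence of all runs if and only if $a>1$. In particular, strict convexity of both sets does not guarantee it.
\end{cor}

\begin{proof}
Apply Theorems \ref{main} and \ref{sharp} with (\ref{subst}). A convex body with $\omega_K(t)\to0$ has no segment in its boundary.
\end{proof}

\section{Convergence and Divergence of Greedy Runs}

The pivots in Theorem \ref{sharp} were chosen to cause divergence. In this section we show that greedy pivots converge on that example but fail on a much simpler one.

\subsection{The Case of Overlapping Sets}

The following proposition adapts a standard interior-point argument for Frank-Wolfe methods, see \cite{GM}.

\begin{prop}\label{overlap}
If the relative interiors of $K$ and $K'$ meet, every greedy run converges.
\end{prop}

\begin{proof}
The origin lies in the relative interior of $K-K'$. So for some $r>0$, this set contains every vector of norm at most $r$ in its linear span. The span contains $p'-p$, and hence
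$$G+G'=\delta^2+\max_{w\in K-K'}(p'-p)^Tw\geq\delta^2+r\delta.$$
When $p'$ moves we have $G<\delta^2/2$, so $G'>r\delta$. By (\ref{dec}) the length of the move is at most
$$\gamma\rho_*\leq\frac{\rho_*(\delta^2-\delta_+^2)}{r\delta}\leq\frac{2\rho_*}{r}(\delta-\delta_+).$$
Thus the path of $p'$ has finite length.
\end{proof}

\subsection{The Case of the Two Halves of a Square}

Let $e_1=(1,0)$, $e_2=(0,1)$, $K=conv(\{-e_1,e_1,e_2\})$ and $K'=-K$. We will see that the pair heads for the two ends of the diagonal in turn (Figure \ref{fig}). Some trajectories in \cite{BCP} have a similar shape. Here the reversals are caused by the pivot test itself.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=2.6]
\draw (-1,0)--(0,1)--(1,0)--(0,-1)--cycle;
\draw (-1,0) node[left] {$-e_1$}--(1,0) node[right] {$e_1$};
\draw (0,.6) node {$K$};
\draw (0,-.75) node {$K'$};
\draw[thick] (-.4,-.56)--(.4,-.24)--(-.4,-.103)--(.4,-.044);
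\draw[thick] (-.4,.099)--(.4,.042)--(-.4,.018);
\draw[dotted] (.4,-.24)--(1,0);
\draw[dotted] (-.4,-.103)--(-1,0);
\filldraw (-.4,-.56) circle (.4pt) node[above] {$p'$};
\filldraw (-.4,.099) circle (.4pt) node[above] {$p$};
\end{tikzpicture}
\caption{Schematic paths of $p$ and $p'$ in a greedy run.}\label{fig}
\end{figure}

\begin{thm}\label{square}
Let $p_0$ and $p_0'$ be any interior points of these two triangles. Then every greedy run is infinite, and the cluster points of $p_k$ form a segment $[-X_*,X_*]\times\{0\}$ with $X_*>0$.
\end{thm}

\begin{proof}
Write $p=(x,a)$, $p'=(x',-b)$ and $u=x'-x$. For interior points, $a,b>0$. The maximum $G$ is attained at ${\rm sign}(u)e_1$, and $G'$ at $-{\rm sign}(u)e_1$. If $u=0$, either end of the diagonal may be used. So every pivot used is $\sigma e_1$ with $\sigma=\pm1$.

The rays from $\sigma e_1$ through $p$ and $p'$ form an angle $\psi\in(0,\pi/2)$. A move toward $\sigma e_1$ therefore puts the moving point at the orthogonal projection of the other point onto its open ray. Both points stay interior, and the run is infinite.

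{\bf Part I. Turns and slides.} Call the pair a {\it $\sigma$-state} if $p$ has just moved toward $\sigma e_1$. In such a state
\begin{equation}\label{orth}
0=(p'-p)^T(\sigma e_1-p)=\sigma u(1-\sigma x)+a(a+b),
\end{equation}
so $\sigma u<0$. Symmetrically, just after $p'$ has moved toward $\sigma e_1$, we have $\sigma u>0$. The right angle at $p'$ then makes $\sigma e_1$ a pivot for $p$, so the next move gives a $\sigma$-state. In particular, a state is reached within two moves.

In a $\sigma$-state set
$$\theta=\frac a{a+b},\qquad(c,0)=p+\theta(p'-p),\qquad X=1-4\theta.$$
Thus $(c,0)$ is the point where $pp'$ crosses the diagonal, and $\sigma x'<\sigma c<1$. By (\ref{orth}),
$$\sigma u(1-\sigma c)=(p'-p)^T(\sigma e_1-(c,0))=-\theta\delta^2.$$
Since $G$ is attained at $-\sigma e_1$, using (\ref{orth}) again we get
$$G=-2\sigma u=\frac{2\theta\delta^2}{1-\sigma c}.$$
Hence $p$ has a pivot if and only if $\sigma c\geq X$. There are two possibilities.

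{\it A turn: $\sigma c\geq X$.} The point $p$ moves toward $-\sigma e_1$, giving a $(-\sigma)$-state. The point $p'$ stays fixed, and $a/b$ is multiplied by $1-\gamma$, where $\gamma\geq G/4\geq\delta^2/8$.

{\it A slide: $\sigma c<X$.} First $p'$ and then $p$ move toward $\sigma e_1$, giving a new $\sigma$-state. Together the two projections apply to the pair the homothety with center $\sigma e_1$ and ratio $\cos^2\psi=1-\beta$, where $\beta=\delta^2/d^2(p',\sigma e_1)$. The ratio $a/b$ is unchanged.

It follows that $X$ is nondecreasing from state to state. Let $X_*$ be its limit. Consecutive slides have the same ratio and the same $X<1$, and an endless sequence of them would drive $\sigma c$ to $1$. So there are infinitely many turns, and their signs alternate.

{\bf Part II. The limit $X_*$ is positive.} Suppose $X_*\leq0$. Then $a/b\geq1/3$ in all states, so the step-sizes at turns have a finite sum. Consequently,
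\begin{equation}\label{turns}
\sum_{\rm turns}\delta^2<\infty.
\end{equation}
After discarding finitely many moves we may assume $\delta^2\leq1/2$. A slide starts with $\sigma x'<\sigma c<X\leq0$. Thus $d(p',\sigma e_1)>1$ and $\beta\leq\delta^2$. The slide increases $\sigma x'$ by $\beta(1-\sigma x')\in[\beta,2\beta]$.

If a slide is followed by a turn, the gap at that turn is $(1-\beta)\delta\geq\delta/2$. By (\ref{turns}), the values $\beta$ of these slides have a finite sum, and so do the changes they make in $|x'|$. Any other slide is followed by a slide. It therefore ends with $\sigma x'<0$ and decreases $|x'|$ by at least $\beta$. Turns do not change $x'$, so these values $\beta$ have a finite sum as well.

Now $b$ changes only in slides, by the factor $1-\beta$. Hence $b$ stays bounded away from zero. This contradicts $b\leq\delta\to0$.

{\bf Part III. The cluster points.} At a turn, $\sigma x'\geq X-\delta$. Hence $\limsup x'\geq X_*$ and $\liminf x'\leq-X_*$. On the other hand, $\sigma x'$ increases only in slides toward $\sigma e_1$. These start with $\sigma x'<X_*$ and increase it by at most $\delta$. Both inequalities are therefore equalities. Since the increments of $x'$ tend to zero, its cluster points fill $[-X_*,X_*]$. Finally, $a$ and $u$ tend to zero.
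\end{proof}

\begin{cor}\label{safe}
Let $C\subset\mathbb{R}^m$ be nonempty, compact and convex. All greedy runs on all pairs with $K\cap K'=C$ converge if and only if $C$ is a point or has nonempty interior.
\end{cor}

\begin{proof}
Sufficiency follows from Lemma \ref{move} and Proposition \ref{overlap}. In the remaining case $m\geq2$. After a similarity we may assume that $C$ lies in the hyperplane $x_m=0$ and that the points $\pm e_1$ realize its diameter. They are then the unique maximizer and minimizer of $x_1$ on $C$. Let $K=conv(C\cup\{e_m\})$ and $K'=conv(C\cup\{-e_m\})$.

Start at relatively interior points of the triangles $conv(\{-e_1,e_1,\pm e_m\})$, with different first coordinates. By the proof of Theorem \ref{square}, $u$ never vanishes in the planar run from this pair. At each step its pivot is therefore also the unique maximizer over $K$ or $K'$. The two runs coincide, and they diverge.
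\end{proof}

\section{Alternating Triangle Algorithm I: Properties and Complexity Analysis}

In both divergent examples, $p'$ is interrupted while it still has pivots. The following algorithm lets each point finish. One of the two points is called {\it active}, and the other is called the {\it anchor}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Alternating Triangle Algorithm I ($(p_0,p_0')\in K\times K'$, $\epsilon\geq0$)}

{\bf Step 0.} Set $(p,p')=(p_0,p_0')$ and make $p$ active.

{\bf Step 1.} If $d(p,p')\leq\epsilon\rho_*$, output $(p,p')$ and stop.

{\bf Step 2.} If the active point has a pivot, move it toward any pivot and go to Step 1.

{\bf Step 3.} If the anchor has a pivot, exchange the roles of the two points and go to Step 2. Otherwise output the witness pair $(p,p')$ and stop.
\end{minipage}}
\end{center}

\begin{thm}\label{altI}
For every choice of pivots the algorithm has the following properties.

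(i) If $\epsilon>0$, it makes at most $\lceil8/\epsilon^2\rceil$ moves. If $\delta_*>0$, it makes at most $8\rho_*^2/\delta_*^2$ moves.

(ii) If $\epsilon=0$ and $K\cap K'\neq\emptyset$, the two points reach or converge to a point $q_*\in K\cap K'$, and
$$d(p_k,q_*)\leq2\,d(p_k,K\cap K')+3\delta_k.$$
For two polytopes, $d(p_k,q_*)=O(1/\sqrt k)$.
\end{thm}

\begin{proof}
Part (i) follows from Lemma \ref{move}. For (ii), let $q_k$ be the anchor after $k$ moves and let $z\in K\cap K'$. The anchor changes only in Step 3, where it is replaced by a witness. By definition, that witness is closer than the old anchor to every point of its own set, and in particular to $z$. Thus $d(q_k,z)$ is nonincreasing.

Since $\delta_k$ reaches or tends to zero, the anchors have a final value or a cluster point $q_*\in K\cap K'$. Taking $z=q_*$ proves convergence. For any $z\in K\cap K'$ we have $d(q_k,q_*)\leq d(q_k,z)+d(q_*,z)\leq2d(q_k,z)$. Together with $d(p_k,q_k)\leq\delta_k$, this gives the inequality. For polytopes, Hoffman's bound \cite{Hoff} provides a constant $L$ such that $d(p,K\cap K')\leq L\,d(p,K')$ for all $p\in K$. The last claim now follows from Lemma \ref{move}.
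\end{proof}

\begin{remark}
This is the classical argument of Fej\'er monotonicity \cite{MS}. With greedy pivots, the algorithm is essentially the two-set method of \cite{DFP} with relative error $1/2$, whereas the theorem there assumes a relative error below $1/4$. Working with witnesses allows arbitrary pivots and bounds the total number of moves.
\end{remark}

\section{Alternating Triangle Algorithm II: Properties and Complexity Analysis}

We now allow disjoint sets and seek a {\it closest pair}, that is, $(z,z')\in K\times K'$ with $d(z,z')=\delta_*$. Midpoints of closest pairs take the place of common points. For a pair $(p,p')$ let $E=\delta^2-\delta_*^2$.

\begin{lemma}\label{mid}
We have $E\leq2(G+G')$. Let $\bar z$ be the midpoint of any closest pair. If $G\leq E/4$, then $d(p,\bar z)\leq d(p',\bar z)$. If $G'\leq E/4$, then $d(p',\bar z)\leq d(p,\bar z)$.
\end{lemma}

\begin{proof}
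Let $(z,z')$ be that closest pair, $h=p'-p$ and $h_*=z'-z$. Then
$$G+G'\geq h^T(z-p)-h^T(z'-p')=\delta^2-h^Th_*\geq\delta^2-\delta\delta_*\geq E/2.$$
Similarly,
$$d^2(p',\bar z)-d^2(p,\bar z)=\delta^2-h^Th_*-2h^T(z-p)\geq E/2-2G.$$
The last assertion is symmetric.
\end{proof}

By the {\it value} of a point we mean $G$ for $p$ and $G'$ for $p'$. Lemma \ref{mid} says that an exchange is safe once the value of the active point is at most $E/4$. We do not know $E$, but any later decrease of $\delta^2$ is a lower bound for it. So we run ahead, and then keep only the part of the computation whose exchanges have been certified in this way.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Alternating Triangle Algorithm II ($(p_0,p_0')\in K\times K'$, $p_0\neq p_0'$)}

{\bf Step 0.} Set $(p,p')=(p_0,p_0')$, $\eta=d^2(p_0,p_0')$, and make $p$ active.

{\bf Step 1.} (Trial) Repeat the following until $G\leq\eta$ and $G'\leq\eta$. If the value of the active point exceeds $\eta$, move it toward a maximizer in (\ref{GG}). Otherwise exchange the roles of the two points.

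{\bf Step 2.} Let $\bar\delta$ be the final gap of the trial. Restore the pair and the roles as they were at the first moment of the trial at which $\delta^2\leq\bar\delta^2+4\eta$. Output this pair.

{\bf Step 3.} Replace $\eta$ by $\eta/2$ and go to Step 1.
\end{minipage}}
\end{center}

\begin{thm}\label{altII}
For any compact convex $K,K'\subset\mathbb{R}^m$, the output pairs converge to a closest pair. For $0<\epsilon\leq\delta_0^2/2$, an output with $d^2(p,p')-\delta_*^2\leq\epsilon$ is obtained after
$$O\bigg(\frac{\rho_*^2}{\epsilon}+\ln\frac{\delta_0^2}{\epsilon}\bigg)$$
linear optimizations over $K$ and $K'$.
\end{thm}

\begin{proof}
By (\ref{dec}), each move of a trial decreases $E$ by at least $\min\{\eta,\eta^2/\rho_*^2\}$. Each exchange is followed by a move, so the trial ends. At its end $E\leq4\eta$ by Lemma \ref{mid}, and hence the output has $E\leq8\eta$.

After $\eta$ is halved, the next trial starts with $E\leq16\eta$, and this holds for the first trial too. A trial therefore makes at most $16\max\{1,\rho_*^2/\eta\}$ moves, and two linear optimizations are needed for each pair visited. Summing over the trials until $8\eta\leq\epsilon$ gives the complexity bound.

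Every exchange that survives Step 2 was made when $E\geq\delta^2-\bar\delta^2>4\eta$, while the value of the active point was at most $\eta$. Let $q_j$ be the anchor of the $j$-th output. By Lemma \ref{mid}, $d(q_j,\bar z)$ is nonincreasing for the midpoint $\bar z$ of every closest pair.

All closest pairs $(z,z')$ have the same difference $h_*=z'-z$, the point of least norm in $K'-K$. Moreover $z$ maximizes $h_*^Tx$ over $K$. So if $\bar z$ and $\bar w$ are the midpoints of two closest pairs, then $\bar z-\bar w$ is orthogonal to $h_*$. Both points of the second pair are then at squared distance
\begin{equation}\label{pyth}
d^2(\bar z,\bar w)+\delta_*^2/4
\end{equation}
from $\bar z$. Since $E\to0$, every cluster point of the outputs is a closest pair. Fix one, with midpoint $\bar z$. The monotone sequence $d^2(q_j,\bar z)$ has the limit $\delta_*^2/4$. By (\ref{pyth}), every other cluster point also has midpoint $\bar z$, and so is the same pair.
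\end{proof}

\section{Conclusions and Future Work}

The complexity bound of the Triangle Algorithm holds for any pivots and any order of moves. We have shown that the convergence of its points depends on both. With the order of \cite{kal19} and arbitrary pivots, convergence is governed by a sharp log-log condition on the rotundity of the first set. With greedy pivots, it can fail only when the relative interiors are disjoint, and it does fail for two triangles with a common side. When each point moves until it is a witness, no condition beyond intersection is needed. Three questions remain open.

{\bf (1)} Theorem \ref{main} is sharp among conditions on $\omega_K$, but we do not claim that $I(\omega_K)<\infty$ is necessary for an individual set. Is there a local condition on the boundary that characterizes the sets $K$ for which all runs converge?

{\bf (2)} Suppose the boundary of a convex body $K$ contains a segment. Is there always a set $K'$ with a divergent greedy run?

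{\bf (3)} Can the conclusions of Theorem \ref{altII} be obtained by a rule that uses the same moves and never discards one?

\end{document}
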